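\documentclass{scrartcl}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\im}{im}
\newcommand{\E}{\mathbb{E}}

\title{Set-Monotonicity, Pareto-Optimality, and Few Winners Imply Small Veto Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Set-monotonicity guarantees that a set-valued social choice function is Kelly-strategyproof, and several attractive functions satisfy it. We show that large choice sets are essential to this positive result. Consider a set-monotonic and Pareto-optimal function on the unrestricted linear domain that never returns more than $k$ alternatives. If there are at least $35k^5$ alternatives, then, no matter how many agents there are, some coalition of at most $k$ agents vetoes the common favorite of all other agents in some profile, and some coalition of at most $k^2$ agents gets its own common favorite chosen in every profile. For neutral functions, $4k^2$ alternatives suffice and one coalition of at most $k$ agents has both powers. The bound on the veto coalition is tight. The same statements hold for variable agendas with the strong superset property in place of set-monotonicity. For sufficiently many alternatives, this extends the Muller-Satterthwaite theorem and the single-valued version of Arrow's theorem from one winner to $k$ winners.
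\end{abstract}

\noindent\textbf{JEL Classification Codes: }D71, C70

\section{Introduction}

A social choice function (SCF) that always names a single winner can hardly avoid having a dictator. With at least three alternatives and unrestricted preferences, a single-valued and Pareto-optimal SCF is dictatorial if it is strategyproof \citep{Gibb73,Satt75}, if it is Maskin-monotonic \citep{MuSa77}, or if its winner is unaffected by the withdrawal of losing alternatives \citep{Arro51,Arro59}.

The picture changes once ties are allowed. \citet{Bran15} calls an SCF \emph{set-monotonic} if moving a losing alternative down in some ranking never changes the choice set. For single-valued SCFs, this is Maskin-monotonicity. He proved that set-monotonic SCFs are strategyproof in the sense of \citet{Kell77}, and that the top cycle, the minimal covering set, and the bipartisan set are set-monotonic. These SCFs also satisfy the \emph{strong superset property}, which says that deleting losing alternatives never changes the choice set. This property offers a similar way around Arrow's theorem \citep{BrHa11}.

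All three of these SCFs can return a large share of the alternatives, and \citet{Bran15} already noted a tension between set-monotonicity and decisiveness. The size of the ties matters. A function that narrows a long list down to three candidates has done most of its job, whereas one that keeps half of the list leaves the decision to the tie-breaker. We therefore ask whether the classic impossibilities can be avoided with \emph{small} ties.

Earlier negative results do not answer this question. \citet{BBSS18} showed that stable tournament solutions choose at least half of the alternatives on average \citep[see also][]{Bran26}. This concerns neutral functions of the majority relation that satisfy an expansion condition in addition to the strong superset property. The indecisiveness theorems of \citet{BBL22} for Kelly-strategyproof SCFs rely on indifferences in individual preferences. \citet{DuSc00} obtain a weak dictator from a stronger notion of strategyproofness. The set-valued versions of the candidate stability theorem of \citet{DJL01} due to \citet{ErMc04} and \citet{MaTa13} also restrict what happens when a \emph{chosen} alternative withdraws. Finally, \citet{HNPZ22} weaken single-valuedness but impose expansion consistency.

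In this paper, we prove that small ties only replace the dictator with a small group. Let a set-monotonic and Pareto-optimal SCF on the unrestricted linear domain return at most $k$ out of $m\ge 35k^5$ alternatives. Then some coalition of at most $k$ agents has \emph{veto power}: there is a profile in which all other agents have the same favorite and this favorite loses. Moreover, some coalition of at most $k^2$ agents is \emph{nominating}: whenever its members have the same favorite, this favorite is chosen. None of these bounds depends on the number of agents $n$, and neither anonymity nor neutrality is assumed. As a consequence, every set-monotonic and Pareto-optimal SCF that is anonymous or a Condorcet extension sometimes returns at least $\min\{n/2,(m/35)^{1/5}\}$ alternatives. By contrast, for odd $n$, a Kelly-strategyproof and Pareto-optimal Condorcet extension can make do with $O(\log m)$ winners.

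The proof lets the SCF divide a sum of money among the agents. There may be far more divisions than alternatives, so the SCF can only be shown a few of them at a time. We find at most $k$ divisions that nevertheless win against every small set of competitors, and we show that they leave all but $k$ agents with less than an equal share. Two ideas are borrowed from other areas. One is the sampling lemma of \citet{GaWe01}, which we combine with the minimax theorem much as \citet{MoYe16} do for learning algorithms. The other is the technique of querying whole certificates round by round, which is familiar from the theory of decision trees \citep{BlIm87,BuWo02}.

The paper ends with remarks on tightness, the number of alternatives, committee elections, and Kelly-strategyproofness.

\section{Preliminaries}

There are a set $N=\{1,\dots,n\}$ of agents and a set $A$ of $m$ alternatives. An \emph{agenda} is a nonempty set $B\subseteq A$. A \emph{profile} $R$ on $B$ consists of a linear order $R_i$ on $B$ for each agent $i$, with strict part $P_i$. Its restriction to $B'\subseteq B$ is written $R|_{B'}$.

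An \emph{SCF} $f$ assigns a nonempty choice set $f(R)\subseteq A$ to every profile on $A$. A \emph{variable-agenda SCF} assigns a nonempty choice set $f(R)\subseteq B$ to every profile $R$ on every agenda $B$. Independence of irrelevant alternatives is thus part of the definition.

The following terms apply to both kinds of functions. We call $f$ \emph{$k$-bounded} if $|f(R)|\le k$ for all $R$. Alternative $x$ \emph{Pareto-dominates} $y$ if $x\mathrel{P_i}y$ for all $i$, and $f$ is \emph{Pareto-optimal} if it never chooses a Pareto-dominated alternative. It is \emph{anonymous} if it is invariant under permutations of $N$ and \emph{neutral} if it commutes with permutations of $A$. It \emph{respects majorities} if $x\in f(R)$ whenever more than half of the agents rank $x$ first. Alternative $x$ \emph{beats} $y$ if more than half of the agents prefer $x$ to $y$, and $x$ is a \emph{Condorcet winner} if it beats all other alternatives. A \emph{Condorcet extension} returns $\{x\}$ whenever $x$ is a Condorcet winner and therefore respects majorities.

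\subsection{Monotonicity and Consistency}

\begin{definition}
An SCF $f$ is \emph{set-monotonic} if $f(R')=f(R)$ whenever $R'$ arises from $R$ by letting one agent swap an alternative outside $f(R)$ with the alternative directly below it. A variable-agenda SCF $f$ satisfies the \emph{strong superset property (SSP)} if $f(R|_{B'})=f(R)$ for every profile $R$ on an agenda $B$ and every $B'$ with $f(R)\subseteq B'\subseteq B$.
\end{definition}

Under Pareto-optimality, the first condition can be reduced to the second.

\begin{proposition}\label{pro:extend}
Every set-monotonic and Pareto-optimal SCF extends to a Pareto-optimal variable-agenda SCF that satisfies SSP. The extension preserves $k$-boundedness, anonymity, and neutrality.
\end{proposition}
\begin{proof}
Given a profile $R$ on $B$, call a profile $\bar R$ on $A$ a \emph{completion} of $R$ if $\bar R|_B=R$ and all agents rank $B$ above $A\setminus B$. Pareto-optimality gives $f(\bar R)\subseteq B$. Any two completions are connected by swaps within $A\setminus B$, so $f(R):=f(\bar R)$ is well defined. If $f(R)\subseteq B'\subseteq B$, then $\bar R$ can be turned into a completion of $R|_{B'}$ by moving the alternatives in $B\setminus B'$ down. Hence, SSP holds. The remaining claims follow directly from the definition of the extension.
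\end{proof}

The next statement is a version of Arrow's field expansion argument. Losers may be replaced by other alternatives that are ranked no higher relative to the winners. The names of the losers are irrelevant even if $f$ is not neutral.

\begin{proposition}\label{pro:replace}
Let $f$ be a $k$-bounded and Pareto-optimal variable-agenda SCF that satisfies SSP, and let $m\ge 4k$. Let $R$ be a profile on $B$, let $Y=f(R)$, and let $R'$ be a profile on $B'\supseteq Y$ with $R'|_Y=R|_Y$ and $|B'\setminus Y|\le k$. Suppose that every $x'\in B'\setminus Y$ has a \emph{witness}, that is, some $x\in B\setminus Y$ such that
\[
x'\mathrel{P'_i}y \text{ implies } x\mathrel{P_i}y\quad\text{for all } i\in N \text{ and } y\in Y.
\]
Then $f(R')=Y$.
\end{proposition}
\begin{proof}
Let $X=B\setminus Y$ and $X'=B'\setminus Y$. By SSP, we may fix one witness for each $x'\in X'$ and delete the rest of $X$. Thus, $|X|\le k$.

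First assume that $X\cap X'=\emptyset$. For each agent $i$, the elements of $Y$ cut $R_i$ and $R'_i$ into $|Y|+1$ gaps. Define a profile $R^*$ on $Y\cup X\cup X'$ by listing, in each gap, first its elements from $X$ in the order of $R_i$ and then its elements from $X'$ in the order of $R'_i$. Then $R^*|_B=R$ and $R^*|_{B'}=R'$. Each $x'\in X'$ is Pareto-dominated by its witness, so $f(R^*)\subseteq B$. SSP now yields $f(R^*)=f(R)=Y$ and, applied again, $f(R')=Y$.

In general, let $R''$ be obtained from $R'$ by renaming the elements of $X'$ as alternatives outside $Y\cup X\cup X'$. This is possible because $m\ge 4k$. Apply the first case to $R$ and $R''$, and then to $R''$ and $R'$.
\end{proof}

\subsection{Powerful Coalitions}

\begin{definition}
A coalition $C\subseteq N$ has \emph{veto power} if there are a profile $R$ and an alternative $z\notin f(R)$ that all agents outside $C$ rank first in $R$. We then call $R$ a \emph{veto profile} for $C$. A coalition $C$ is \emph{nominating} if $x\in f(R)$ for every profile $R$ in which all members of $C$ rank $x$ first.
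\end{definition}

The no veto power condition of \citet{Mask99} demands that no single agent has veto power in this sense. A nominating agent of a single-valued SCF is a dictator. The two notions are linked by the following observation.

\begin{proposition}\label{pro:cross}
Let $f$ and $m$ be as in Proposition~\ref{pro:replace}. If $R$ and $R'$ are veto profiles for disjoint coalitions, then $f(R)\cap f(R')\neq\emptyset$.
\end{proposition}
\begin{proof}
Let $C$ and $C'$ be the coalitions and $z$ and $z'$ the vetoed alternatives. Suppose that $Y=f(R)$ and $Y'=f(R')$ are disjoint. Let $R^*$ be the profile on $Y\cup Y'$ that agrees with $R$ on $Y$ and with $R'$ on $Y'$, and in which the members of $C$ rank $Y$ above $Y'$ while all others rank $Y'$ above $Y$. Then $z$ is a witness for every element of $Y'$, so $f(R^*)=Y$. All members of $C$ rank $z'$ first in $R'$. Hence, $z'$ is a witness for every element of $Y$ and $f(R^*)=Y'$, a contradiction.
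\end{proof}

\section{The Result}

\begin{theorem}\label{thm:main}
Let $f$ be a set-monotonic SCF or a variable-agenda SCF that satisfies SSP. Suppose that $f$ is Pareto-optimal and $k$-bounded.
\begin{enumerate}
\item[(i)] If $m\ge 35k^5$, then some coalition of at most $k$ agents has veto power and some coalition of at most $k^2$ agents is nominating.
\item[(ii)] If $f$ is neutral and $m\ge 4k^2$, then some coalition of at most $k$ agents has veto power and is nominating.
\end{enumerate}
\end{theorem}

By Proposition~\ref{pro:extend}, it suffices to treat variable-agenda SCFs, because completions of veto profiles are veto profiles. If $n\le k$, the coalition $N$ has both properties. For the rest of the proof, we therefore fix a $k$-bounded and Pareto-optimal variable-agenda SCF $f$ that satisfies SSP, and we assume that $n>k$ and $m\ge 4k$.

\paragraph{Allocations and certificates.}
Let
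\[
\Omega=\Bigl\{u\in\{0,1,2,\dots\}^N : \sum_{i\in N}u_i=kn^2\Bigr\}
\]
be the set of \emph{allocations}. For each agent $i$, fix a strict linear order $\succ_i$ on $\Omega$ such that $u_i>v_i$ implies $u\succ_i v$.

A \emph{labeling} is an injective map $\sigma$ from a set $\dom\sigma\subseteq\Omega$ to $A$. We identify it with its set of pairs $(u,\sigma(u))$. Two labelings are \emph{compatible} if their union is a labeling. A nonempty labeling induces a profile on its image $\im\sigma$ in which agent $i$ prefers $\sigma(u)$ to $\sigma(v)$ if and only if $u\succ_i v$. Let $F(\sigma)\subseteq\sigma$ consist of the pairs whose alternative is chosen by $f$ in this profile. By SSP, $F(\sigma)\subseteq\tau\subseteq\sigma$ implies $F(\tau)=F(\sigma)$.

A \emph{batch} is a nonempty set of at most $k$ allocations. A \emph{certificate} is a nonempty labeling $\pi$ with $F(\pi)=\pi$. Every $F(\sigma)$ is a certificate, and the domain of a certificate is a batch. A certificate $\pi$ \emph{rejects} a batch $D$ if $F(\tau)=\pi$ for some labeling $\tau\supseteq\pi$ with domain $\dom\pi\cup D$. By Proposition~\ref{pro:replace}, the same then holds for every such $\tau$. We say that $\pi$ rejects a certificate if it rejects its domain, and that $\pi$ is \emph{universal} if it rejects all batches.

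Given a labeling $\sigma$ and a set $Q\subseteq A\setminus\im\sigma$, a certificate \emph{fits} $(\sigma,Q)$ if it agrees with $\sigma$ wherever both are defined and takes its values in $Q$ elsewhere.

\begin{lemma}\label{lem:equal}
Let $\pi$ and $\rho$ be certificates that reject each other.
\begin{enumerate}
\item[(a)] If $\pi$ and $\rho$ are compatible, then $\pi=\rho$.
\item[(b)] Suppose that $\rho$ fits $(\sigma,Q)$, that $\pi$ is compatible with $\sigma$ and takes no value in $Q$, and that $\dom\pi\cap\dom\rho\subseteq\dom\sigma$. Then $\pi\subseteq\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), both certificates equal $F(\pi\cup\rho)$. In (b), both agree with $\sigma$ on their common domain. If $\rho(u)=\pi(v)$, this alternative is not in $Q$. It thus equals $\sigma(u)$, and $u=v$ because $\pi$ is compatible with $\sigma$. So $\pi$ and $\rho$ are compatible, and $\pi=\rho$ by (a). A certificate that fits $(\sigma,Q)$ and takes no value in $Q$ is contained in $\sigma$.
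\end{proof}

\paragraph{Universal certificates exist.}
We first find a random certificate that rejects any given batch with high probability. The number of alternatives needed does not depend on the size of $\Omega$.

\begin{lemma}\label{lem:minimax}
Let $\sigma$ be a (possibly empty) labeling, $s\ge2$ an integer, and $Q\subseteq A\setminus\im\sigma$ with $|Q|\ge sk$. There is a probability distribution over the certificates that fit $(\sigma,Q)$ under which each batch is rejected with probability at least $1-k/s$.
\end{lemma}
\begin{proof}
By the minimax theorem for finite zero-sum games, it suffices to show that, for every distribution $\nu$ over batches, some certificate that fits $(\sigma,Q)$ rejects a batch drawn from $\nu$ with probability at least $1-k/s$.

Draw $D_1,\dots,D_s$ independently from $\nu$. Extend $\sigma$ to a labeling $\tau$ of $\dom\sigma\cup D_1\cup\dots\cup D_s$ by mapping the new allocations into $Q$ via a uniformly random injection. Call an index $r$ \emph{essential} if $\dom F(\tau)$ contains an allocation that lies in $D_r$, but neither in $\dom\sigma$ nor in any $D_t$ with $t\ne r$. At most $k$ indices are essential. By symmetry, $s$ is essential with probability at most $k/s$.

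Let $\tau^-$ be the restriction of $\tau$ to $\dom\sigma\cup D_1\cup\dots\cup D_{s-1}$ and let $\pi=F(\tau^-)$. This certificate fits $(\sigma,Q)$. If $s$ is not essential, then $F(\tau)\subseteq\tau^-$, and SSP implies that $\pi=F(\tau)$ and that $\pi$ rejects $D_s$. Finally, $\pi$ is independent of $D_s$ because a restriction of a uniformly random injection is uniformly random. Hence, some realization of $\pi$ has the required property.
\end{proof}

\begin{lemma}\label{lem:universal}
Let $\sigma$ be a labeling and $Q\subseteq A\setminus\im\sigma$ with $|Q|\ge16k^3$. Then some universal certificate fits $(\sigma,Q)$.
\end{lemma}
\begin{proof}
Choose disjoint sets $Q_1,Q_2,Q_3\subseteq Q$ of sizes $4k^2$, $4k^3$, and $8k^3$, and let $\sigma_0=\sigma$. For $j=0,\dots,k-1$, let $\mu_j$ be the distribution that Lemma~\ref{lem:minimax} provides for $(\sigma_j,Q_1)$ and $s=4k$. Let $H_j$ be the set of allocations outside $\dom\sigma_j$ that belong to the domain of a draw from $\mu_j$ with probability at least $1/(4k)$. Then $|H_j|\le4k^2$. Obtain $\sigma_{j+1}$ by extending $\sigma_j$ to $H_j$ with unused alternatives from $Q_2$. The sets $H_j$ are pairwise disjoint.

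Let $\mu$ be the distribution that Lemma~\ref{lem:minimax} provides for $(\sigma_k,Q_3)$ and $s=8k^2$. A draw from $\mu$ fails to reject a given batch with probability at most $\varepsilon=1/(8k)$. Call a certificate in the support of $\mu$ \emph{good} if, for every $j$, it rejects a draw from $\mu_j$ with probability at least $1/2$. By Markov's inequality and the union bound, a draw from $\mu$ is good with probability at least $1-2k\varepsilon=3/4$.

We claim that every good $\pi$ is contained in $\sigma_k$. If $\dom\pi$ meets all $k$ sets $H_j$, it lies in their union and the claim holds. Otherwise, $\dom\pi$ misses some $H_j$. For $\rho$ drawn from $\mu_j$,
\begin{itemize}
\item $\pi$ fails to reject $\rho$ with probability at most $1/2$,
\item $\rho$ fails to reject $\pi$ with probability at most $1/4$, and
\item $\dom\rho$ meets $\dom\pi\setminus\dom\sigma_j$ with probability less than $k\cdot 1/(4k)=1/4$.
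\end{itemize}
Some $\rho$ avoids all three events, and Lemma~\ref{lem:equal}(b) gives $\pi\subseteq\sigma_j\subseteq\sigma_k$.

In particular, good certificates are pairwise compatible. With probability at least $9/16-2\varepsilon\ge5/16$, two independent draws from $\mu$ are both good and reject each other, in which case they are equal by Lemma~\ref{lem:equal}(a). Hence, some certificate $\pi$ has $\mu(\pi)\ge5/16>\varepsilon$. This certificate must reject every batch, and it fits $(\sigma,Q)$.
\end{proof}

\paragraph{Rigid certificates.}
Let $\pi$ be a certificate and $u\in\dom\pi$. Agent $i$ is \emph{free} at $u$ in $\pi$ if
\[
u_i\ge n\qquad\text{and}\qquad v_i\le u_i-n\ \text{ for all } v\in\dom\pi \text{ with } u\succ_i v.
\]
Such an agent can hand one unit to everybody else and still prefer the result to all allocations in $\dom\pi$ that she ranks below $u$. We call $u$ \emph{loose} in $\pi$ if at least two agents are free at $u$, and we call $\pi$ \emph{rigid} if no allocation is loose in it.

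\begin{lemma}\label{lem:veto}
If $\pi$ is universal and rigid, then some coalition of at most $k$ agents has a veto profile with choice set $\im\pi$.
\end{lemma}
\begin{proof}
Let $C$ be the set of agents who are free at some allocation in $\pi$. By rigidity, $|C|\le k$. Consider an agent $i\notin C$ and list $\dom\pi$ as $v^1,\dots,v^r$ from worst to best according to $\succ_i$. Since $i$ is not free anywhere, $v^1_i\le n-1$ and $v^{t+1}_i\le v^t_i+n-1$ for all $t<r$. Agent $i$ thus receives less than $kn$ in each of these allocations and prefers the equal split $e=(kn,\dots,kn)$ to all of them. There is such an agent because $n>k$, so $e\notin\dom\pi$. As $\pi$ rejects $\{e\}$, extending $\pi$ to $e$ yields the desired profile.
\end{proof}

The next lemma shows that an allocation cannot remain loose when only its label is changed.

\begin{lemma}\label{lem:loose}
Let $\pi$ and $\pi'$ be universal certificates and $u\in\dom\pi\cap\dom\pi'$ with $\pi(u)\ne\pi'(u)$. Suppose that $\pi$ and $\pi'$ agree on all other common allocations and that $\pi(v)\ne\pi'(w)$ whenever $v\ne w$. Then $u$ is not loose in both $\pi$ and $\pi'$.
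\end{lemma}
\begin{proof}
Otherwise, there are distinct agents $i$ and $j$ such that $i$ is free at $u$ in $\pi$ and $j$ is free at $u$ in $\pi'$. Let $c=\pi(u)$ and $c'=\pi'(u)$. Every alternative in $\im\pi\cup\im\pi'$ is the label of exactly one allocation, and only $c$ and $c'$ share theirs. Let $R^*$ be the profile on this set in which each agent $l$ ranks the alternatives according to $\succ_l$, agent $i$ prefers $c$ to $c'$, and all other agents prefer $c'$ to $c$.

Let $u^{[i]}$ be the allocation that results from $u$ when $i$ hands one unit to every other agent. We have $u\succ_i u^{[i]}$ and $u^{[i]}_i>u_i-n$. Since $i$ is free at $u$ in $\pi$, it follows that $u^{[i]}\notin\dom\pi$. Extend $\pi$ to a labeling $\tau$ by adding the batch $(\dom\pi'\setminus\{u\})\cup\{u^{[i]}\}$. By universality, $F(\tau)=\pi$.

We apply Proposition~\ref{pro:replace} to the profile induced by $\tau$ and to $R^*$. An alternative $\pi'(v)\notin\im\pi$ with $v\ne u$ has $v\notin\dom\pi$, and $\tau(v)$ is a witness for it. For $c'$, the witness is $\tau(u^{[i]})$. Indeed, every agent $l\ne i$ has $u^{[i]}\succ_l u$. Agent $i$ prefers $c'$ to $\pi(v)$ only if $u\succ_i v$, in which case $v_i\le u_i-n<u^{[i]}_i$. Therefore, $f(R^*)=\im\pi$.

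Agent $j$ prefers $c'$ to $c$, so the same argument with $\pi'$ and $u^{[j]}$ shows that $f(R^*)=\im\pi'$. This is impossible because $c\in\im\pi\setminus\im\pi'$.
\end{proof}

For neutral $f$, this already implies that universal certificates are rigid. Without neutrality, the label of one winner may determine which other allocations win. We deal with this by choosing the labels at random.

\begin{lemma}\label{lem:rigid}
Every set of at least $34k^5$ alternatives contains the image of a rigid universal certificate.
\end{lemma}
\begin{proof}
Choose disjoint subsets $\Lambda$, $Q$, and $Q'$ of the given set with $|\Lambda|=\ell=2k^5$ and $|Q|=|Q'|=16k^3$. For every labeling $\sigma$ with values in $\Lambda$, use Lemma~\ref{lem:universal} to fix universal certificates $\rho_\sigma$ and $\pi_\sigma$ that fit $(\sigma,Q)$ and $(\sigma,Q')$, respectively.

Consider the following procedure, whose input is an arbitrary map $\lambda\colon\Omega\to\Lambda$. Start with $\sigma_0=\emptyset$. In round $j=0,\dots,k-1$, read the values of $\lambda$ on $H_j=\dom\rho_{\sigma_j}\setminus\dom\sigma_j$ and let $\sigma_{j+1}$ be the restriction of $\lambda$ to $\dom\sigma_j\cup H_j$. Abort if $\sigma_{j+1}$ is not injective. After $k$ rounds, output $\pi^\lambda=\pi_{\sigma_k}$.

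If the procedure does not abort, then $\pi^\lambda\subseteq\sigma_k\subseteq\lambda$. To see this, note that either $\dom\pi^\lambda$ meets all $k$ disjoint sets $H_j$ and lies in their union, or it misses some $H_j$ and Lemma~\ref{lem:equal}(b) applies to $\pi^\lambda$, $\rho_{\sigma_j}$, and $\sigma_j$. Let $T(\lambda)$ be the set of allocations at which $\lambda$ is read. Then $|T(\lambda)|\le k^2$, and whether $u\in T(\lambda)$ does not depend on the value $\lambda(u)$.

Now let the values of $\lambda$ be independent and uniformly distributed. The procedure aborts with probability at most $\binom{k^2}{2}/\ell<1/4$. For $u\in\Omega$, let $E_u$ be the event that it does not abort and that $u$ belongs to $\dom\pi^\lambda$ and is loose in $\pi^\lambda$. Let $q_u$ be the conditional probability of $E_u$ given the values of $\lambda$ outside $u$. It suffices to show that
\[
p=\sum_{u\in\Omega}\Pr[E_u]=\sum_{u\in\Omega}\E[q_u]\le\frac12 .
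\]

Fix $u$ and obtain $\lambda'$ from $\lambda$ by redrawing the value at $u$ independently. The probability that $E_u$ holds for both $\lambda$ and $\lambda'$ is $\E[q_u^2]$. Call an allocation $w$ \emph{new} if $w=u$ or $w\notin T(\lambda)$. We claim that, if $E_u$ holds for both maps, then
\begin{equation}\label{eq:hit}
\lambda'(w)\in\im\pi^\lambda\quad\text{for some new } w\in T(\lambda').
\end{equation}
Suppose not. Then $\pi^\lambda(u)\ne\pi^{\lambda'}(u)$, and the two certificates agree on all other common allocations. If $\pi^\lambda(v)=\pi^{\lambda'}(w)$, then $w$ is not new. So $\lambda(v)=\lambda(w)$, and $v=w$ because $\lambda$ is injective on $T(\lambda)$. This contradicts Lemma~\ref{lem:loose}.

Condition on the values read in a run on $\lambda$ for which $E_u$ holds. The values of $\lambda'$ at new allocations are then still independent and uniform. The run on $\lambda'$ reads at most $k^2$ of them, and each lies in $\im\pi^\lambda$ with probability at most $k/\ell$ when it is read. Thus, \eqref{eq:hit} has conditional probability at most $k^3/\ell$, and
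\[
\E[q_u^2]\le\frac{k^3}{\ell}\,\E[q_u].
\]
Since $q_u=0$ unless $u\in T(\lambda)$, the Cauchy-Schwarz inequality gives
\[
p^2\le\Bigl(\sum_{u\in\Omega}\E[q_u^2]\Bigr)\Bigl(\sum_{u\in\Omega}\Pr[u\in T(\lambda)]\Bigr)\le\frac{k^3}{\ell}\,p\cdot k^2 .
\]
Hence, $p\le k^5/\ell=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Apply Lemmas~\ref{lem:rigid} and~\ref{lem:veto} a total of $k+1$ times, each time avoiding the images of the earlier certificates. At most $k^2$ alternatives have to be avoided, so $m\ge35k^5$ suffices. We obtain coalitions $C_0,\dots,C_k$ of at most $k$ agents each, along with veto profiles whose choice sets $Y_0,\dots,Y_k$ are pairwise disjoint. This proves the first claim.

By Proposition~\ref{pro:cross}, each of $C_1,\dots,C_k$ intersects $C_0$. The coalition $C=C_0\cup\dots\cup C_k$ therefore has at most $k+k(k-1)=k^2$ members. If $C$ is not nominating, there is a veto profile $R$ for $N\setminus C$. By Proposition~\ref{pro:cross}, $f(R)$ intersects all $k+1$ sets $Y_t$, which contradicts $|f(R)|\le k$.

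(ii) By neutrality, whether a labeling is a certificate and which batches it rejects depend only on its domain. Apply Lemma~\ref{lem:minimax} with $\sigma=\emptyset$, $Q=A$, and $s=4k$. Two independent draws reject each other with probability at least $1/2$. In this case they have the same domain, as can be seen by relabeling them compatibly and using Lemma~\ref{lem:equal}(a). Some domain $D$ thus has probability at least $1/2$. Since each batch is rejected with probability at least $3/4$, every labeling of $D$ is a universal certificate.

Let $\pi$ be one of these. If some $u$ were loose in $\pi$, it would remain loose after replacing its label with an unused alternative, contradicting Lemma~\ref{lem:loose}. So $\pi$ is rigid, and Lemma~\ref{lem:veto} yields a veto profile for a coalition $C$ with $|C|\le k$. If $C$ were not nominating, there would also be a veto profile for $N\setminus C$. By renaming the alternatives in one of the two profiles, we could make their choice sets disjoint, contradicting Proposition~\ref{pro:cross}.
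\end{proof}

\begin{corollary}\label{cor:size}
Every set-monotonic and Pareto-optimal SCF that is anonymous or respects majorities returns at least $\min\{n/2,(m/35)^{1/5}\}$ alternatives in some profile.
\end{corollary}
\begin{proof}
Let $k$ be the largest size of a choice set and suppose that $n>2k$ and $m>35k^5$. The proof of Theorem~\ref{thm:main}(i) provides veto profiles with disjoint choice sets for two coalitions $C_0$ and $C_1$ of at most $k$ agents. Since $N\setminus C_0$ is a majority, $f$ does not respect majorities. If $f$ were anonymous, we could permute the agents in the second profile so that $C_1$ becomes disjoint from $C_0$, contradicting Proposition~\ref{pro:cross}.
\end{proof}

Four remarks complete the picture.

\begin{remark}[Tightness]
For $n\ge k$, the SCF that returns the favorites of agents $1,\dots,k$ is set-monotonic, Pareto-optimal, neutral, and $k$-bounded. Every coalition with veto power contains these $k$ agents, so the bound on veto coalitions cannot be improved.

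The bound on nominating coalitions in part~(ii) is off by at most one. Let $q=k-1\ge1$ and $n\ge 2q-1$. Inspect the favorites of agents $1,\dots,2q-1$ in this order. As soon as every alternative differs from the favorites of at least $q$ inspected agents, stop and return the favorites seen so far. There are at most $q+1=k$ of them. If this never happens, some alternative is the favorite of at least $q$ of these agents and is returned alone. This SCF is set-monotonic, Pareto-optimal, and neutral, and no coalition of fewer than $k-1$ agents is nominating. For $n=2q-1$, it respects majorities and returns at most $(n+3)/2$ alternatives, which nearly matches the term $n/2$ in Corollary~\ref{cor:size}.
\end{remark}

\begin{remark}[Number of alternatives]
Part~(i) fails for $m=k+1$. Fix an alternative $a$, return $\{a\}$ if $a$ is not Pareto-dominated, and return all undominated alternatives otherwise. This SCF is set-monotonic, Pareto-optimal, and $(m-1)$-bounded, and $N$ is its only nominating coalition. For $k=1$, the classic theorems need only three alternatives. We do not know whether $O(k)$ alternatives suffice in general.

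It also remains open whether $k^2$ can be replaced with $k$ in part~(i). This is possible if $n>k$ and $m\ge34k^5+k^2\binom nk$. In that case, Lemmas~\ref{lem:rigid} and~\ref{lem:veto} yield $k\binom nk+1$ veto profiles with pairwise disjoint choice sets. Some coalition of $k$ agents has $k+1$ of them as veto profiles and is nominating by Proposition~\ref{pro:cross}.
\end{remark}

\begin{remark}[Committee elections]
A rule that has to fill $k\ge2$ seats cannot avoid Pareto-dominated alternatives. The appropriate condition is that, whenever $y$ is chosen and $x$ Pareto-dominates $y$, $x$ is chosen as well. If $m\ge35k^6$, the first claim of Theorem~\ref{thm:main}(i) holds under this weaker condition.

To see this, form $\lfloor m/k\rfloor$ disjoint blocks of $k$ alternatives. Expand a profile over blocks by letting all agents rank the members of each block consecutively and in the same fixed order. Leftover alternatives are ranked last or, for variable agendas, omitted. Let $g$ return the blocks from which $f$ chooses something. Choosing a leftover alternative or a member of a Pareto-dominated block would force $f$ to choose $k$ further alternatives. Hence, $g$ is nonempty-valued and Pareto-optimal. It is also $k$-bounded and inherits set-monotonicity or SSP from $f$. A veto profile for $g$ expands to one for $f$.

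For committees, SSP amounts to the absence of spoilers, which \citet{McWi24} already identified as out of reach for reasonable rules. The argument above quantifies this. With $m\ge35k^6$ and the weak Pareto condition, a spoiler-free rule sometimes denies a seat to the common favorite of all but $k$ agents, however large the electorate.
\end{remark}

\begin{remark}[Kelly-strategyproofness]
Set-monotonicity cannot be replaced with Kelly-strategyproofness in Theorem~\ref{thm:main} or Corollary~\ref{cor:size}, even if manipulation by groups is ruled out as well. Theorem~\ref{thm:log} in the Appendix gives, for odd $n$, a Kelly-group-strategyproof and Pareto-optimal Condorcet extension with logarithmically many winners. In a Condorcet extension, no coalition of fewer than $n/2$ agents has veto power or is nominating. In large electorates, the sufficient condition of \citet{Bran15} thus forces exponentially larger worst-case choice sets on Pareto-optimal Condorcet extensions than strategyproofness itself.
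\end{remark}

\appendix

\section{Appendix}

Following \citet{Kell77}, agent $i$ prefers a set $X$ to a set $Y$ if $X\ne Y$ and $x\mathrel{R_i}y$ for all $x\in X$ and $y\in Y$. This requires $|X\cap Y|\le1$. An SCF is \emph{Kelly-group-strategyproof} if there are no distinct profiles $R$ and $R'$ such that every agent $i$ with $R_i\ne R'_i$ prefers $f(R')$ to $f(R)$ according to $R_i$. The following construction uses the standard greedy procedure for finding a dominating set in a tournament \citep[see, e.g.,][]{ELS15}.

\begin{theorem}\label{thm:log}
For odd $n$, there is a Pareto-optimal and Kelly-group-strategyproof Condorcet extension that never returns more than $\log_2(m+1)+3$ alternatives.
\end{theorem}
\begin{proof}
If $R$ has a Condorcet winner, return it. Otherwise, repeatedly pick an alternative that beats at least half of the other remaining alternatives, and remove it along with all alternatives it beats. If $r$ alternatives remain before a step, at most $(r-1)/2$ remain afterwards, so there are at most $\log_2(m+1)$ picks. Every pick beats all earlier picks. Thus, every alternative except the last pick is beaten by some pick. Add an alternative that beats the last pick. Then replace each of the selected alternatives with an undominated alternative that equals or Pareto-dominates it. Every alternative is beaten by a member of the resulting set $W$. Let $j$ be the first agent whose favorite differs from that of agent~$1$, and return $W$ together with the favorites of agents $1$ and $j$.

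Suppose that $R\neq R'$ and that all deviating agents prefer $Y'=f(R')$ to $Y=f(R)$. There cannot be $y\in Y$ and $y'\in Y'$ such that $y$ beats $y'$ in $R$ and $y'$ beats $y$ in $R'$, because some deviating agent would then prefer $y$ to $y'$. Such a pair exists if $R$ has a Condorcet winner $y$, since $Y'\ne\{y\}$ contains an alternative that beats $y$ in $R'$. By symmetry, it also exists if $R'$ has a Condorcet winner.

Hence, neither profile has a Condorcet winner and $|Y'|\ge2$. An agent whose favorite is in $Y$ cannot prefer $Y'$ to $Y$, so agents $1,\dots,j$ do not deviate, where $j$ is defined with respect to $R$. The favorites of agents $1$ and $j$ then belong to both $Y$ and $Y'$, which contradicts $|Y\cap Y'|\le1$.
\end{proof}

\end{document}
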